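# Convergence of Weak-Derivative Policy Gradient using a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhatt, Koppel and Krishnamurthy introduced a policy gradient algorithm based on weak derivatives. Their main theorem concerns its almost sure convergence to stationarity. We give a short, self-contained treatment: (i) the gradient formula and the unbiasedness of its estimator are derived from the definitions; (ii) the gradients at the iterates are shown to vanish almost surely by telescoping the *cube* of their norm, which needs neither level crossings nor a martingale convergence theorem; (iii) two counterexamples show that the printed theorem needs correction. The parameters themselves need not converge, and a smoothness condition used in the original proof cannot be dropped. We prove every conclusion that the original argument reaches, together with a maximal inequality.

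## I. Introduction

Policy gradient methods solve a reinforcement learning problem by stochastic gradient ascent on the expected return $J(\theta)$ of a parametrized policy [2]. The algorithm PG-JD of Bhatt, Koppel and Krishnamurthy [1] estimates the gradient through a weak derivative [3], which expresses the derivative of the policy as a scaled difference of two probability measures. Its convergence theorem [1, Thm. 4] rests on a gradient formula and on unbiasedness [1, Thms. 1–3].

Let $u_k=\|\nabla J(\theta_k)\|$ and let $\epsilon_k$ be the step-sizes. A standard calculation gives $\sum_k\epsilon_ku_k^2<\infty$, and hence $\liminf u_k=0$. The difficulty is to replace $\liminf$ by $\lim$. The proof in [1] splits time into intervals of large and small gradient and invokes two lemmas of Bertsekas and Tsitsiklis [4].

The simplest earlier proof known to us is Orabona's [5]; see also [6]. It shows by martingale convergence that the accumulated noise converges, and then applies a deterministic lemma that excludes repeated crossings between two levels. Similar schemes are used in [7], [8]. Shorter arguments exist under extra hypotheses. The sequence lemma of [9] suffices when the gradient estimates are uniformly bounded, which those of PG-JD generally are not. The analysis of $u_k^2$ in [10] requires more derivatives of $J$.

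We replace both the noise analysis and the crossing lemma by one inequality:
$$u_k^3-u_{k+1}^3\le 3L\,u_k^2\,\|\theta_{k+1}-\theta_k\|,$$
where $L$ is the Lipschitz constant of $\nabla J$. The standard calculation already makes the right side summable. The idea of taking a cube comes from the deterministic, continuous-time setting of Tao's variant of Barbălat's lemma [11]; see also [12, Lemma 6]. We are not aware of its earlier use for stochastic gradient iterates.

The results are:

1. The gradient formula and unbiasedness, under an explicit integrability condition (Theorems 1 and 2). These use known ideas and are proved so that nothing is imported from [1].
2. Almost surely, $\nabla J(\theta_k)\to0$ and $J(\theta_k)$ converges (Theorem 3). These are the conclusions derived in the proof of [1, Thm. 4]. The new proof is our contribution.
3. The printed statement of [1, Thm. 4] also asserts that $\theta_k$ converges to a stationary point. **That assertion is false as stated** (Example 2). It holds when the stationary points are countable and the iterates do not escape to infinity (Corollary 4).
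4. The Lipschitz continuity of $\nabla J$, which the proof in [1] uses, does not follow from the assumptions listed there and cannot be omitted (Example 3).

Sec. II sets up the model. Secs. III and IV treat the gradient and its estimator, Sec. V states the convergence results, and Sec. VI gives the counterexamples. Proofs are in the Appendix.

## II. Problem Formulation

Consider a Markov decision process with Borel state and action spaces $\mathcal X\subseteq\mathbb R^p$ and $\mathcal A\subseteq\mathbb R^q$, transition law $\mathcal T(\cdot|x,a)$, reward $r$, discount $\gamma\in(0,1)$ and initial state $x_0$. The policies are kernels $\mu_\theta(da|x)$ with $\theta\in\mathbb R^d$. All functions and kernels are jointly measurable. The model assumptions of [1] are:

- **(i)** $r$ is Lipschitz and $|r|\le M$.
- **(ii)** $\mathcal T(\cdot|x,a)$ is Lipschitz in $(x,a)$ for the Kantorovich distance.
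- **(iii)** Under each policy the state chain is $\psi$-irreducible, positive Harris recurrent and geometrically ergodic.
- **(iv)** Each $\mu_\theta(\cdot|x)$ is Lipschitz in $x$ for the Kantorovich distance.

Our proofs do not use (iii). Define
$$Q_\theta(x,a)=\mathbb E_\theta^{x,a}\sum_{t\ge0}\gamma^tr(x_t,a_t),\qquad V_\theta(x)=\int Q_\theta(x,a)\,\mu_\theta(da|x),$$
where the trajectory starts at $(x,a)$ and then follows $\mu_\theta$. The objective is $J(\theta)=V_\theta(x_0)$. All three functions are bounded in absolute value by $B=M/(1-\gamma)$. The discounted occupation measure is
$$\pi_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\theta^{x_0}(x_t\in\cdot).$$

## III. Policy Gradient Theorem via Performance Differences

As in [1], the policy has a weak derivative. This means that for every $x$ and every bounded continuous $f$, the map $\theta\mapsto\int f\,d\mu_\theta(\cdot|x)$ is differentiable and
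$$\nabla_\theta\int f(a)\,\mu_\theta(da|x)=g(\theta,x)\int f(a)\,(\mu^\oplus_\theta-\mu^\ominus_\theta)(da|x).\tag{1}$$
Here $g(\theta,x)\in\mathbb R^d$, and $\mu_\theta^\oplus,\mu_\theta^\ominus$ are probability kernels. If each coordinate of $\theta$ needs its own pair of kernels, read the formulas and the estimator below coordinatewise.

In [1], derivatives and integrals are exchanged without a stated hypothesis. We justify the exchange under the following condition.

- **(W)** Each $\theta$ is the centre of a ball $U$ on which $\|g(\theta',x)\|\le\bar g(x)$, for some $\bar g$ with $K^2:=\sup_{\theta'\in U}\int\bar g^2\,d\pi_{\theta'}<\infty$.

This holds whenever $g$ is bounded, and it also allows unbounded $g$.

**Theorem 1.** *Under (i), (ii), (iv) and (W), $J$ is differentiable and*
$$\nabla J(\theta)=\frac1{1-\gamma}\iint g(\theta,x)\,Q_\theta(x,a)\,(\mu_\theta^\oplus-\mu_\theta^\ominus)(da|x)\,\pi_\theta(dx).\tag{2}$$

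*Discussion:* This is [1, Thm. 1], which is deduced there from the classical policy gradient theorem. Appendix A instead proves and differentiates the performance difference identity of Kakade and Langford [13]. This route to gradient formulas is known; see [14].

**Example 1.** For the Gaussian policy $\mathcal N(\theta^\top\phi(x),\sigma^2)$, differentiating the density gives (1) with $g=\phi(x)/(\sigma\sqrt{2\pi})$. The measures $\mu_\theta^\oplus,\mu_\theta^\ominus$ are the laws of $\theta^\top\phi(x)\pm\sigma Z$, where $Z$ has the Rayleigh density $ze^{-z^2/2}$ on $z>0$.

## IV. Policy Search via Random Roll-outs

Fix $\theta_0$ and deterministic step-sizes $\epsilon_k\ge0$.

> **Algorithm 1 (PG-JD [1]).** At iteration $k$, using fresh randomness:
>
> 1. Draw $x\sim\pi_{\theta_k}$.
> 2. Draw $T$, independent of everything else, with $\mathbb P(T\ge t)=\gamma^t$ for $t=0,1,\dots$
> 3. Run two trajectories from $x$. Their first actions have laws $\mu^\oplus_{\theta_k}(\cdot|x)$ and $\mu^\ominus_{\theta_k}(\cdot|x)$, and their later actions follow $\mu_{\theta_k}$. Let $R^\oplus,R^\ominus$ be their total undiscounted rewards over times $0,\dots,T$.
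> 4. Set $G_k=\dfrac{g(\theta_k,x)}{1-\gamma}(R^\oplus-R^\ominus)$ and $\theta_{k+1}=\theta_k+\epsilon_kG_k$.

The two trajectories may be independent or coupled. This is the estimator analysed in the text and proofs of [1]. The pseudocode there differs slightly, in that it starts from the current system state and stops at $T-1$.

Write $\mathbb E_k$ for expectation given the history before iteration $k$.

**Theorem 2.** *Under the hypotheses of Theorem 1,*
$$\mathbb E_kG_k=\nabla J(\theta_k).\tag{3}$$

*Discussion:* This corresponds to [1, Thms. 2 and 3]. The geometric horizon is taken from [15], and Appendix B gives the usual calculation.

## V. Convergence Analysis

### A. Assumptions

The remaining assumptions of [1] are:

- **(v)** $\sum_k\epsilon_k=\infty$ and $\sum_k\epsilon_k^2<\infty$.
- **(vi)** $\mathbb E_k\|G_k\|^2\le m+n\|\nabla J(\theta_k)\|^2$ for constants $m,n>0$.

The proof in [1] also uses the following condition, both in its Taylor expansion and in the lemmas it takes from [4].

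- **(S)** $\nabla J$ is $L$-Lipschitz for some $L>0$.

It can be checked from the policy; compare [16, Lemma 3.2].

**Proposition 1.** *Assume (i), (ii) and (iv). Suppose that $g$ is bounded and that each signed measure $\partial_i\mu_\theta(\cdot|x)=g_i(\theta,x)(\mu_\theta^\oplus-\mu_\theta^\ominus)(\cdot|x)$ is Lipschitz in $\theta$ in total variation, uniformly in $x$. Then (W), (vi) and (S) hold. This applies to Gaussian policies with bounded Lipschitz features.*

### B. Convergence of the Gradients

**Theorem 3.** *Assume (i), (v), (vi), (S) and the unbiasedness (3). Then, almost surely,*
$$\nabla J(\theta_k)\to0\qquad\text{and}\qquad J(\theta_k)\text{ converges to a finite limit}.$$
*In particular, every cluster point $\theta^*$ of the iterates satisfies $\nabla J(\theta^*)=0$ and $J(\theta_k)\to J(\theta^*)$. Moreover, with $c=\sqrt{m+4nLB}$,*
$$\mathbb E\sup_{k\ge j}\|\nabla J(\theta_k)\|^3\le3Lc\sum_{k\ge j}\epsilon_k\,\mathbb E\|\nabla J(\theta_k)\|^2\longrightarrow0\quad(j\to\infty).\tag{4}$$

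*Discussion:* The proof is in Appendix C and can be read on its own. Conditions (ii), (iv) and (W) serve only to establish (3).

The cube is chosen because the quantity known to be summable is $\epsilon_ku_k^2$, so we want a function of $u$ whose derivative is proportional to $u^2$. The decreases of that function are then summable without any cancellation in the noise. Martingale convergence is used only for the separate statement about $J(\theta_k)$.

### C. Convergence of the Parameters

**Corollary 4.** *Suppose in addition that $J$ has at most countably many stationary points. Then, almost surely, either $\|\theta_k\|\to\infty$ or $\theta_k\to\theta^*$ with $\nabla J(\theta^*)=0$.*

*Discussion:* This is a corrected form of the printed conclusion of [1, Thm. 4]. Appendix D deduces it by a classical argument on cluster sets. For results of this kind see [17].

## VI. Counterexamples

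**Example 2 (the parameters need not converge to a stationary point).** Let $\mathcal X=[0,1]$ and $\mathcal A=\mathbb R$, and let the next state always be uniform on $[0,1]$. Take $r(x,a)=\tanh a$, $\mu_\theta=\mathcal N(\theta,1)$ and $\epsilon_k=1/(k+1)$. Assumptions (i)–(v) hold, and Proposition 1 gives (vi), (W) and (S). However, with $Z$ standard normal,
$$J'(\theta)=\frac{\mathbb E\,\operatorname{sech}^2(\theta+Z)}{1-\gamma}>0\quad\text{for every }\theta.$$
So no stationary point exists.

**Example 3 (condition (S) cannot be omitted).** Let $\mathcal X=[0,2]$, $x_0=2$ and $\mathcal A=\mathbb R$, and let the next state always be uniform on $[0,1]$. Take $\gamma=1/2$, $\epsilon_k=1/(k+1)$, $\theta_0=0$ and
$$r(x,a)=(x-1)_+\max\{-1,\min\{a,1\}\}.$$
Let $\mu^\oplus$ and $\mu^\ominus$ be uniform on $[1,2]$ and $[-2,-1]$. For a $C^1$ function $f$ with $|f|,|f'|\le1$, put
$$\mu_\theta=\tfrac{1+f(\theta)}2\,\mu^\oplus+\tfrac{1-f(\theta)}2\,\mu^\ominus.$$
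Then $J=f$, $g=f'/2$ and $G_k=2f'(\theta_k)\xi_k$, where $\xi_k$ indicates that the sampled state is $2$. The $\xi_k$ are independent fair bits, whatever $f$ is. Conditions (i)–(vi) and (W) hold.

The sums $S_k=\sum_{i<k}2\xi_i/(i+1)$ increase to infinity almost surely. For $j\ge0$, choose an integer $k_j$ with $\mathbb P(S_{k_j}<j+1)\le2^{-j-2}$ and set $N_j=k_j!$. For $j<0$, set $N_j=1$. Define
$$f(\theta)=\frac{\sin(2\pi N_j\theta)}{2\pi N_j}\qquad(j\le\theta\le j+1).$$
This function is $C^1$, because every piece has value $0$ and slope $1$ at its endpoints.

With probability at least $1/2$, we have $S_{k_j}\ge j+1$ for all $j\ge0$. On that event, $S_k\in[j,j+1)$ forces $k<k_j$. Hence $N_jS_k$ is an integer and $f'(S_k)=1$. By induction, $\theta_k=S_k$ and $J'(\theta_k)=1$ for every $k$.

## Appendix

### A. Proof of Theorem 1

Fix $\theta$ and put
$$F_h(x)=\int Q_\theta(x,a)\,(\mu_{\theta+h}-\mu_\theta)(da|x).$$
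Since $Q_\theta=r+\gamma\mathcal TV_\theta$, a trajectory that follows $\mu_{\theta+h}$ satisfies
$$\mathbb EF_h(x_t)=\mathbb E\big[r(x_t,a_t)+\gamma V_\theta(x_{t+1})-V_\theta(x_t)\big].$$
Multiply by $\gamma^t$ and sum over $t$. The terms in $V_\theta$ telescope, leaving
$$(1-\gamma)\big[J(\theta+h)-J(\theta)\big]=\int F_h\,d\pi_{\theta+h}.\tag{5}$$
This identity holds for every bounded measurable reward and every initial state.

Let $\theta+h\in U$. By (1) and the mean value theorem,
$$\|\mu_{\theta+h}(\cdot|x)-\mu_\theta(\cdot|x)\|_{TV}\le2\bar g(x)\|h\|,$$
because the total variation norm is the supremum of the integrals of continuous $f$ with $|f|\le1$. Hence $|F_h|\le2B\bar g\|h\|$. Applying this bound and (5) to measurable rewards $f(x)$ with $|f|\le1$, for which $(1-\gamma)J(\theta)=\int f\,d\pi_\theta$, gives
$$\|\pi_{\theta+h}-\pi_\theta\|_{TV}\le\frac{2K\|h\|}{1-\gamma}.\tag{6}$$
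By Cauchy–Schwarz, replacing $\pi_{\theta+h}$ by $\pi_\theta$ in (5) therefore costs at most
$$2B\|h\|\int\bar g\,d|\pi_{\theta+h}-\pi_\theta|\le2B\|h\|\sqrt{2K^2\,\|\pi_{\theta+h}-\pi_\theta\|_{TV}}=o(\|h\|).$$

By (ii) and (iv), the kernels map bounded Lipschitz functions to bounded Lipschitz functions. So $Q_\theta$ is a uniformly convergent series of continuous functions, and (1) applies to $Q_\theta(x,\cdot)$. For each $x$ it gives
$$F_h(x)=h^\top D(x)+o(\|h\|),\qquad D(x)=g(\theta,x)\int Q_\theta(x,a)\,(\mu_\theta^\oplus-\mu_\theta^\ominus)(da|x).$$
The remainder is at most $4B\bar g(x)\|h\|$ in absolute value. Dominated convergence now yields $\int F_h\,d\pi_\theta=h^\top\int D\,d\pi_\theta+o(\|h\|)$, which proves (2). ∎

### B. Proof of Theorem 2

Condition on the past and write $\theta=\theta_k$. The bound
$$\|G_k\|\le2B\,(T+1)\,\|g(\theta,x)\|\tag{7}$$
and (W) show that $G_k$ is conditionally integrable. Since $T$ is independent of the trajectories,
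$$\mathbb E[R^\oplus\mid x]=\sum_{t\ge0}\mathbb P(T\ge t)\,\mathbb E[r(x_t^\oplus,a_t^\oplus)\mid x]=\int Q_\theta(x,a)\,\mu_\theta^\oplus(da|x).$$
The same holds with $\ominus$ in place of $\oplus$. Subtract, multiply by $g(\theta,x)/(1-\gamma)$ and average over $x\sim\pi_\theta$. The result is the right side of (2). ∎

### C. Proof of Theorem 3

Put $u_k=\|\nabla J(\theta_k)\|$.

*Step 1: the standard ascent estimate.* By (S),
$$J(\theta+h)\ge J(\theta)+h^\top\nabla J(\theta)-\tfrac L2\|h\|^2.$$
Taking $h=\nabla J(\theta)/L$ and using $|J|\le B$ gives $\|\nabla J\|^2\le4LB$. So (vi) implies $\mathbb E_k\|G_k\|^2\le c^2$. Taking $\theta=\theta_k$ and $h=\epsilon_kG_k$, and using (3), gives
$$\mathbb E_kJ(\theta_{k+1})\ge J(\theta_k)+\epsilon_ku_k^2-\tfrac12Lc^2\epsilon_k^2.\tag{8}$$
Take expectations and sum. By (v) and $|J|\le B$, we get $\sum_k\epsilon_k\mathbb Eu_k^2<\infty$. Since $\mathbb E_k\|G_k\|\le c$, it follows that
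$$\mathbb E\sum_k\epsilon_ku_k^2\,(1+\|G_k\|)<\infty.\tag{9}$$

*Step 2: telescoping the cube.* The series in (9) converges almost surely; fix an outcome where it does. Then $\liminf u_k=0$, because $\sum_k\epsilon_k=\infty$. By the convexity of $u\mapsto u^3$ on $[0,\infty)$ and by (S),
$$u_k^3-u_{k+1}^3\le3u_k^2(u_k-u_{k+1})\le3L\,\epsilon_ku_k^2\|G_k\|.$$
Sum over $j\le k<N$, and let $N\to\infty$ along a subsequence on which $u_N\to0$:
$$u_j^3\le3L\sum_{k\ge j}\epsilon_ku_k^2\|G_k\|.\tag{10}$$
The right side is the tail of a convergent series. Hence $u_j\to0$.

*The remaining assertions.* The right side of (10) is nonincreasing in $j$, so it also bounds $\sup_{k\ge j}u_k^3$. Taking expectations gives (4).

By (8), the process $J(\theta_k)+\frac12Lc^2\sum_{i<k}\epsilon_i^2$ is a bounded submartingale. A bounded submartingale converges almost surely (Doob), so $J(\theta_k)$ converges almost surely. The statement about cluster points follows from the continuity of $J$ and $\nabla J$. ∎

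*Remark:* The simplification does not depend on $J$ being bounded below. Suppose only that $J$ is bounded above and that (v), (vi), (S) and (3) hold. The iterates are square integrable by induction. Inequality (8) holds with $m+nu_k^2$ in place of $c^2$, and still gives $\sum_k\epsilon_k\mathbb Eu_k^2<\infty$ because eventually $Ln\epsilon_k\le1$. Put $v_k=\min\{u_k,1\}$. Then $v_k^2\,\mathbb E_k\|G_k\|\le(\sqrt m+\sqrt n)\,u_k^2$, so (9) and Step 2 apply to $v_k$. Again $u_k\to0$ almost surely.

### D. Proof of Corollary 4

Since $\mathbb E\sum_k\|\theta_{k+1}-\theta_k\|^2\le c^2\sum_k\epsilon_k^2<\infty$, the increments tend to zero almost surely. Fix an outcome where this and the conclusions of Theorem 3 hold.

Unless $\|\theta_k\|\to\infty$, there is a cluster point $\theta^*$, and it is stationary. Let $\rho=\limsup\|\theta_k-\theta^*\|\in[0,\infty]$. The sequence $\|\theta_k-\theta^*\|$ has lower limit $0$ and vanishing increments, so every $s\in(0,\rho)$ is one of its cluster values. By compactness, for each such $s$ the iterates have a cluster point at distance $s$ from $\theta^*$. All these points are stationary, so countability forces $\rho=0$. ∎

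### E. Proof of Proposition 1

If $\|g\|\le K$, then (W) holds with $\bar g=K$ on every ball. Assumption (vi) follows from (7) and $\mathbb E(T+1)^2<\infty$.

Applying (5) from an arbitrary initial state gives $\|V_{\theta+h}-V_\theta\|_\infty\le2BK\|h\|/(1-\gamma)$. The same bound then holds for $Q_\theta=r+\gamma\mathcal TV_\theta$. By (2),
$$(1-\gamma)\,\partial_iJ(\theta)=\iint Q_\theta(x,a)\,\partial_i\mu_\theta(da|x)\,\pi_\theta(dx).$$
Each of the three factors is bounded and Lipschitz in $\theta$: the first in the supremum norm, the second in total variation by hypothesis, and the third in total variation by (6). Changing one factor at a time proves (S).

For the Gaussian policy, let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Then $g$ is bounded by Example 1, and $\partial_i\mu_\theta(\cdot|x)$ has density $-\phi_i(x)\,\varphi'(a-\theta^\top\phi(x))$. This is Lipschitz in $\theta$ in $L^1(da)$, with constant at most $\sup_x\|\phi(x)\|^2\,\|\varphi''\|_{L^1}$. ∎
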